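# Necessary and Sufficient Conditions for Feasibility Guarantees Using Parallel Control Barrier Function Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic programs (QPs) built on a High Order Control Barrier Function (HOCBF) can become infeasible under control bounds. Common remedies tune, adapt or learn the class $\mathcal K$ functions, or add a feasibility constraint with the same normal as the HOCBF constraint. All of these shift one half-space of controls without turning it. We determine what such *parallel* constraints can guarantee for one safety constraint and box control bounds, where a guarantee must hold for every control that the QP allows. They guarantee exactly the states that are safe under maximal braking. When no component of the normal vanishes, we give a necessary and sufficient condition for this to lose nothing at any safety level and finite horizon.

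Our main results are two impossibility theorems on the infinite horizon. For a frictionless mechanical system whose safe configurations form a compact set that traps no geodesic, the guaranteed states have measure zero under any positive bound on an input disturbance. For a sampled chain of integrators of even order, with a strictly concave constraint that confines the position to a compact set, they have measure zero for every sampling period, even without disturbance. For a point mass, one non-parallel constraint restores the guarantee.

## I. INTRODUCTION

Control Barrier Functions (CBFs) convert a safety requirement into a linear constraint on the control, which is enforced by a QP at each time step [2]. HOCBFs [3] do the same for requirements of high relative degree. When the control is bounded, these QPs can lead the system to a state where the next one has no solution.

Xiao, Belta and Cassandras [1] addressed this by adding a single feasibility constraint $\varphi\ge0$. Their Theorems 3 and 5 keep it from creating a new conflict by requiring its CBF constraint to have the same normal, in control space, as the HOCBF constraint. They found such a $\varphi$ for adaptive cruise control (ACC). They left open when one exists, and asked for necessary conditions and for less conservative sufficient ones.

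The same geometry underlies a much larger literature. The penalty method [3], adaptive CBFs [4], optimal-decay CBFs [5] and BarrierNet [6] change the class $\mathcal K$ terms offline, online or by learning. For a given safety constraint, this moves the HOCBF half-space and preserves its normal. The question of [1] is therefore part of a broader one: how much feasibility can any such tuning guarantee?

Earlier work identifies several limitations. No tuning helps at states from which every control is unsafe [7], [8], and some safe sets admit no CBF for topological reasons [9]. The HOCBF normal can vanish inside the safe set [10], and a safety filter can have unstable internal dynamics [11]. To our knowledge, it has not been shown that all tunings can fail, from almost every initial state, on a system that is easy to keep safe.

In this paper, we prove the following for one safety constraint and box control bounds.

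1. Parallel constraints guarantee exactly the states that are safe under maximal braking (Thm. 2). This reduction is elementary, and it removes all design choices from the problem.
2. If no component of the normal vanishes, a sign condition decides whether they lose any feasible state at some level and finite horizon (Thm. 3). For linear systems with an affine constraint, it says that no impulse response changes sign.
3. They cannot add damping to a mechanical system (Thm. 4). If the safe configurations form a compact set that traps no geodesic and there is no friction, arbitrarily small disturbances leave them a null set of initial states on the infinite horizon (Cor. 2).
4. For a point mass, or any integrator chain of even order, confined to a compact set of positions by a strictly concave constraint, sampling alone has the same effect (Thm. 5).

The closest construction is due to Breeden and Panagou [12], who build a CBF from the flow of a fixed law such as maximal braking; see also backup CBFs [13]. There, the law is a design choice giving a sufficient condition. Here it is an upper bound on a whole family of methods. The constraints of [12], [13], those of input constrained CBFs [14], and those of [1, Thms. 2 and 4] generally have other normals, and our impossibility results do not apply to them.

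Sec. II recalls HOCBFs, and Sec. III defines parallel constraints and their guarantees. Sec. IV contains the main results. Sec. V treats ACC and a point mass, and Sec. VI concludes.

## II. PRELIMINARIES

Consider the system
$$\dot x=f(x)+g(x)(u+d),\qquad x\in\mathbb R^n,\tag{1}$$
with control $u$ in the box
$$U=\{u\in\mathbb R^q: u_{\min}\le u\le u_{\max}\},\qquad u_{\min}<u_{\max},\tag{2}$$
and disturbance $\|d\|\le\rho$. The nominal case is $\rho=0$. The functions $f,g$ and the safety function $b:\mathbb R^n\to\mathbb R$ are smooth. A *trajectory* is a solution on a compact interval $[0,\tau]$ with measurable $u$ and $d$ obeying these bounds. We write $\operatorname{vol}$ for Lebesgue outer measure.

**Definition 1** (*Relative degree*). The function $b$ has relative degree $m$ if $L_gL_f^jb\equiv0$ for $0\le j\le m-2$ and the row vector
$$c(x):=L_gL_f^{m-1}b(x)$$
is not identically zero. It may vanish at some states.

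**Definition 2** (*HOCBF constraint* [3]). Let $\alpha_1,\dots,\alpha_m$ be smooth, strictly increasing functions on $\mathbb R$ that vanish at $0$. Put $\psi_0=b$ and $\psi_i=\dot\psi_{i-1}+\alpha_i(\psi_{i-1})$, with derivatives along the nominal dynamics. The HOCBF constraint is $\psi_m\ge0$. It has the form
$$\beta(x)+c(x)u\ge0,\tag{3}$$
where only $\beta$ depends on the $\alpha_i$.

**Theorem 1** ([3]). *Let $\rho=0$. If $\psi_0,\dots,\psi_{m-1}$ are nonnegative at $x(0)$ and (3) holds along a trajectory, then they remain nonnegative.*

Define
$$\sigma(x)=\max_{u\in U}c(x)u,\qquad U^*(x)=\{u\in U:c(x)u=\sigma(x)\}.$$
Constraints (2) and (3) are compatible exactly when $b_F(x):=\beta(x)+\sigma(x)\ge0$. For $c\le0$, this is the first feasibility constraint of [1].

We use two classical facts. By Liouville's formula, if a smooth vector field has divergence at least $\lambda$ along the trajectories from a measurable set during $[0,T]$, its time-$T$ flow multiplies the volume of that set by at least $e^{\lambda T}$. Also, $\dot x\in f(x)+g(x)U^*(x)$ has a local solution from every state, because its right-hand side is upper semicontinuous with nonempty compact convex values [15, Ch. 2].

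## III. PROBLEM FORMULATION AND APPROACH

**Constraint 1** (Safety): The state must stay in $S=\{x:b(x)\ge0\}$ up to a horizon $T\in(0,\infty]$.

**Constraint 2** (Control): The control must lie in $U$.

**Definition 3** (*Parallel filter*). A parallel filter is a rule that produces a threshold $r(t)\in[-\infty,\infty)$, depending in any way on the time and on the history up to that time. The hard constraints of its QP are
$$u\in U,\qquad c(x(t))u\ge r(t).\tag{4}$$
The QP is feasible exactly when the *margin* $\sigma(x(t))-r(t)$ is nonnegative.

The HOCBF constraint is the case $r=-\beta$. Adding the CBF constraint of any $\varphi$ with $L_g\varphi=\gamma c$, $\gamma>0$, replaces $r$ by the larger of two thresholds. Adaptive and learned class $\mathcal K$ functions also change only $r$. If the QP has auxiliary decision variables, as in [4], [5], then (4) is the projection of its feasible set onto $u$. Relaxed control Lyapunov constraints do not restrict $u$.

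**Definition 4** (*Run and guarantee*). A *run* of a parallel filter is a trajectory along which, for almost every $t$,
$$c(x(t))u(t)\ge\min\{r(t),\sigma(x(t))\}.\tag{5}$$
In the *sampled* setting, $u$ is constant on each $[j\Delta t,(j+1)\Delta t)$, and the QP and (5) are imposed at the times $j\Delta t$. The filter *guarantees* $x_0$ if every run from $x_0$ of length at most $T$ stays in $S$ and meets only feasible QPs.

The minimum in (5) means that an infeasible constraint is violated as little as possible. As in the theorems of [1], a guarantee covers every control that satisfies the constraints, so it is independent of the cost. A particular cost may behave well at states that are not guaranteed.

**Problem 1.** Find the states that some parallel filter guarantees, and compare them with the states from which Constraints 1 and 2 can be met.

**Approach:** A control in $U^*(x)$ maximizes the $m$-th derivative of $b$, and no feasible QP of the form (4) can exclude it. We call a trajectory a *braking trajectory* if $u(t)\in U^*(x(t))$ almost everywhere, or at the sampling times in the sampled setting. For $Z\subset\mathbb R^n$, let
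$$G_T(Z)=\{x_0:\text{every braking trajectory from }x_0\text{ of length at most }T\text{ stays in }Z\}.$$
We reduce Problem 1 to these sets and then study the braking dynamics.

## IV. PARALLEL FEASIBILITY CONSTRAINTS

### A. Example: A Point Mass in a Ball

Let $\dot y=v$ and $\dot v=u$ in $\mathbb R^k$, with $U=[-a,a]^k$ and $b=L^2-\|y\|^2$. Every safe state at rest can be held forever.

The conditions $L_g\varphi=\gamma c$ and $L_f\varphi\ge0$ of [1] cannot both hold here. The first gives $\varphi=-2\gamma\,y^\top v+\chi(y)$ for some function $\chi$, and then $L_f\varphi(y,v)+L_f\varphi(y,-v)=-4\gamma\|v\|^2$.

Other parallel constraints face a more basic difficulty. Maximal braking is $u_i=-a\operatorname{sign}y_i$, which conserves each $v_i^2/2+a|y_i|$. Small oscillations are therefore safe in the ideal model, but nothing makes them decay. A disturbance aligned with $v$ enlarges them, and so does a held control that switches late.

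### B. The Largest Guaranteed Set

**Theorem 2.**

*(i) In continuous or sampled time, and for any $\rho$ and $T$, some parallel filter guarantees $x_0$ if and only if $x_0\in G_T(S)$.*

*(ii) In continuous time with $T=\infty$, fix a constraint (3) and put $G=G_\infty(S\cap\{b_F\ge0\})$. Some parallel filter that includes (3), meaning $r\ge-\beta$, guarantees $x_0$ if and only if $x_0\in G$. All of $G$ is guaranteed by adding to (3) the single constraint*
$$c(x)u\ge\sigma(x)-\theta(x),\tag{6}$$
*where $\theta\ge0$ is any continuous function whose closed support lies in $G$.*

**Proof:** Every braking trajectory satisfies (5), so it is a run of every parallel filter. This gives necessity in (i). It also gives necessity in (ii), since $-\beta\le r\le\sigma$ implies $b_F\ge0$.

The filter $r=\sigma$ is always feasible, and its runs are exactly the braking trajectories. This gives sufficiency in (i).

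For (ii), concatenation shows that braking trajectories from $G$ stay in $G$. Take a run of (3), (6) from $x_0\in G$ and a time $t$. Let $s$ be the last time in $[0,t]$ with $x(s)\in\operatorname{supp}\theta$, or $s=0$ if there is none. Then $x(s)\in G$, and the run is a braking trajectory on $[s,t]$. Hence $x(t)\in G$, so $b(x(t))\ge0$ and $b_F(x(t))\ge0$. Any $u\in U^*(x(t))$ then satisfies (2), (3) and (6). $\blacksquare$

Constraint (6) never makes a feasible QP infeasible. It can be made inactive on any compact subset of the interior of $G$ by taking $\theta\ge\|c\|\operatorname{diam}U$ there.

### C. When No Component of $c$ Vanishes

In this subsection, time is continuous, $\rho=0$, and solutions with controls in $U$ exist for all $t\ge0$. We assume that no component of $c$ vanishes anywhere. Then $U^*(x)$ consists of one fixed vertex $u^*$.

Let $W(t,x)$ be the value of $b$ after applying $u^*$ for time $t$ from $x$. Call $t>0$ a *record time* of $x$ if $W(t,x)<W(s,x)$ for all $s\in[0,t)$.

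**Definition 5.** Parallel filters are *lossless* if the following holds for every level $\ell\in\mathbb R$ and every finite $T$. Each state from which some control keeps $b\ge\ell$ on $[0,T]$ is guaranteed on that horizon by a parallel filter for $b-\ell$.

**Theorem 3.** *Under the assumptions of this subsection, parallel filters are lossless if and only if, for every $x$ and every record time $t$ of $x$,*
$$\partial_xW(t,x)\,g(x)(u-u^*)\le0\qquad\text{for all }u\in U.\tag{7}$$

**Proof:** The proof combines the classical verification and needle variation arguments. Put $\Gamma_T(x)=\min_{0\le t\le T}W(t,x)$. By Thm. 2, losslessness means that every trajectory satisfies
$$\min_{0\le s\le T}b(x(s))\le\Gamma_T(x(0)).\tag{8}$$
Since $\partial_tW=\partial_xW\,(f+gu^*)$, every trajectory satisfies, for $0\le\varepsilon\le t$,
$$W(t-\varepsilon,x(s+\varepsilon))-W(t,x(s))=\int_0^\varepsilon\partial_xW(t-\zeta,x(s+\zeta))\,g(x(s+\zeta))\,(u(s+\zeta)-u^*)\,d\zeta.\tag{9}$$

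Assume (7). The function $\Gamma(s)=\Gamma_{T-s}(x(s))$ is continuous, is at most $b(x(s))$, and equals it at $s=T$. Let $s_1$ be the first time of equality. For $s<s_1$, the first minimizer $t$ of $W(\cdot,x(s))$ on $[0,T-s]$ is positive, so it is a record time. By (7), (9) and continuity,
$$\Gamma(s+\varepsilon)\le W(t-\varepsilon,x(s+\varepsilon))\le\Gamma(s)+o(\varepsilon).$$
Thus the upper right Dini derivative of $\Gamma$ is nonpositive on $[0,s_1)$. Hence $b(x(s_1))=\Gamma(s_1)\le\Gamma(0)$, which gives (8).

Conversely, suppose (7) fails for some $x$, some record time $T$ and some $u$. From $x$, apply $u$ on $[0,\varepsilon]$ and $u^*$ afterwards. By (9), there is $\eta\in(0,T)$ such that, for all small $\varepsilon>0$,
$$b(x(t))>W(t,x)\ge W(T,x)\qquad\text{on }[T-\eta,T].$$
On $[0,T-\eta]$, $b(x(t))$ converges uniformly to $W(t,x)$ as $\varepsilon\to0$, and $W(t,x)$ exceeds $W(T,x)$ by a fixed amount. So (8) fails for small $\varepsilon$. $\blacksquare$

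**Corollary 1.** *Let $f(x)=Ax+f_0$, $g=B$ and $b(x)=Cx+b_0$, with every component of $c=CA^{m-1}B$ nonzero. Parallel filters are lossless if and only if, for every column $B_i$,*
$$h_i(t):=\operatorname{sign}(c_i)\,Ce^{At}B_i\ge0\qquad\text{for all }t\ge0.$$

**Proof:** Condition (7) says that $h_i(t)\ge0$ for all $i$, so sufficiency is immediate.

Suppose some $h_i$ takes a negative value, and let $\tau=\inf\{t\ge0:h_i(t)<0\}$. We have $h_i(0)\ge0$, because $CB$ is $0$ or $c$. Hence $h_i\ge0$ on $[0,\tau]$ and $h_i(\tau)=0$. By analyticity, $\dot h_i<0$ on some interval $(\tau,T]$.

For $x=\lambda\operatorname{sign}(c_i)B_i$, we have $W(t,x)=\lambda h_i(t)+W(t,0)$. Fix $T'\in(\tau,T)$. For large $\lambda$, this function decreases strictly on $[T',T]$. It also exceeds $W(T,x)$ on $[0,T']$, where $h_i\ge h_i(T')>h_i(T)$. Thus $T$ is a record time at which (7) fails. $\blacksquare$

Sufficiency in Cor. 1 is the familiar comparison principle for monotone systems [16].

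### D. High-Relative-Degree Constraints Cannot Add Damping

We now allow $c$ to vanish and change sign. For a linear system of relative degree at least two, static output feedback leaves the trace of the system matrix unchanged. This classical fact has a counterpart for parallel filters, even though their thresholds may use the full state and its history.

**Theorem 4.** *Let time be continuous, and suppose every column $g_i$ of $g$ satisfies*
$$L_{g_i}c\equiv0,\qquad\operatorname{div}g_i\equiv0.\tag{10}$$
*Let $K$ be compact, and let $w:\mathbb R^n\to\mathbb R^q$ be smooth with $\|w\|<1$ on $K$.*

*(i) Put $\lambda=\min_K[\operatorname{div}f+\rho\operatorname{div}(gw)]$. For every finite $T$,*
$$\operatorname{vol}G_T(K)\le e^{-\lambda T}\operatorname{vol}K.\tag{11}$$
*In particular, if $\lambda>0$, the states from which some parallel filter keeps all runs in $K$ forever form a null set.*

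*(ii) Let $\rho=0$, and suppose $\operatorname{div}f\ge0$ and $\operatorname{div}(gw)>0$ on $K$. Consider parallel filters whose threshold is continuous in $t$ along every trajectory. The states from which some such filter keeps all runs in $K$ forever, with the margin bounded below by a positive constant, form a null set.*

**Proof:** We first smooth the braking law. For $\eta>0$, let
$$\kappa_i^\eta(x)=\frac{u_{i,\max}+u_{i,\min}}2+\frac{u_{i,\max}-u_{i,\min}}2\tanh\frac{c_i(x)}\eta.$$
Then $\kappa^\eta(x)\in U$. Since $s(1-\tanh s)\le1$ for $s\ge0$, there is a constant $C_0$ with
$$0\le\sigma(x)-c(x)\kappa^\eta(x)\le C_0\eta.\tag{12}$$
As $\kappa^\eta$ depends on $x$ only through $c$, (10) gives
$$\operatorname{div}(g\kappa^\eta)=\sum_i\big(\kappa_i^\eta\operatorname{div}g_i+L_{g_i}\kappa_i^\eta\big)=0.\tag{13}$$
Let $K_\varepsilon$ be the closed $\varepsilon$-neighborhood of $K$, with $\varepsilon>0$ so small that $\|w\|\le1$ on it.

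(i) Let $E_\eta$ be the compact set of initial states whose solution of
$$\dot x=f+g(\kappa^\eta+\rho w)$$
stays in $K_\varepsilon$ during $[0,T]$. By (13), this field has divergence $\operatorname{div}f+\rho\operatorname{div}(gw)$ for every $\eta$. Let $\lambda_\varepsilon$ be its minimum on $K_\varepsilon$. Liouville's formula gives
$$\operatorname{vol}E_\eta\le e^{-\lambda_\varepsilon T}\operatorname{vol}K_\varepsilon.$$

We claim that each $x_0\in G_T(K)$ lies in $E_\eta$ for all small $\eta$. Otherwise, there are $\eta_j\to0$ whose solutions $x_j$ from $x_0$ first reach distance $\varepsilon$ from $K$ at times $\tau_j\le T$. Hold $x_j$ constant after $\tau_j$. These functions are uniformly Lipschitz. Along a subsequence, $\tau_j\to\tau$, $x_j\to x$ uniformly, and $\kappa^{\eta_j}(x_j)$ converges weakly-$*$ in $L^\infty$ to a control $u$ with values in $U$.

Since (1) is affine in the control, $x$ is a trajectory on $[0,\tau]$ with control $u$ and disturbance $\rho w(x)$. By (12),
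$$\int_0^\tau[\sigma(x)-c(x)u]\,dt=0.$$
The integrand is nonnegative, so $x$ is a braking trajectory. It ends outside $K$, which contradicts $x_0\in G_T(K)$.

Thus $G_T(K)\subset\liminf_jE_{1/j}$. Fatou's lemma and then $\varepsilon\to0$ give (11). The last assertion of (i) follows because braking trajectories are runs of every parallel filter.

(ii) Let $U$ contain the ball with center $u_0$ and radius $\rho_0>0$. For $\eta\in(0,1)$, the feedback
$$u^\eta=(1-\eta)\kappa^\eta+\eta(u_0+\rho_0w)$$
takes values in $U$ on $K_\varepsilon$. There it satisfies $\sigma-cu^\eta\le C_1\eta$ for some constant $C_1$. By (10) and (13), its closed loop has divergence $\operatorname{div}f+\eta\rho_0\operatorname{div}(gw)>0$ on $K$. So the set $N_\eta$ of initial states that it keeps in $K$ forever is null.

Suppose a filter keeps all runs from $x_0$ in $K$ with margin at least $\eta_0>0$. Choose $\eta=1/j$, $j\ge2$, with $C_1\eta<\eta_0/2$. Follow $u^\eta$ from $x_0$ while the state is in $K_\varepsilon$. Up to and including the first time that the margin equals $\eta_0/2$, this trajectory is a run. Its margin at that time would then be at least $\eta_0$, so there is no such time. The trajectory is therefore a run throughout and never leaves $K$. Hence $x_0\in\bigcup_{j\ge2}N_{1/j}$, which is null and independent of the filter. $\blacksquare$

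We apply this to a mechanical system with configuration $y\in\mathbb R^k$ and momentum $\mu$:
$$\dot y=M(y)^{-1}\mu,\qquad\dot\mu=-\nabla_yH-D(y)\dot y+B(y)(u+d).\tag{14}$$
Here $H=\frac12\mu^\top M(y)^{-1}\mu+P(y)$, the inertia $M$ is positive definite, $D$ models friction, and all data are smooth. The system may be underactuated.

**Corollary 2.** *Consider (14) in continuous time with $T=\infty$ and $b=b(y)$. Suppose that $Y=\{y:b(y)\ge0\}$ is compact, that $B(y)\ne0$ on $Y$, and that no nonconstant geodesic of the metric $M$ stays in $Y$ for all $t\ge0$. (The last condition is automatic for constant $M$.)*

*(i) For every $\rho>0$ there is $\delta>0$ such that, if $\|D\|\le\delta$ on $Y$, the states guaranteed by parallel filters form a null set.*

*(ii) If $D=0$ and $\rho=0$, the states guaranteed with a uniformly positive margin by parallel filters with continuous thresholds form a null set.*

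**Proof:** We have $m=2$, $g_i=(0,B_i(y))$ and $c=\nabla b^\top M^{-1}B$, which depends only on $y$. So (10) holds. Also $\operatorname{div}f=-\operatorname{tr}(DM^{-1})$.

Fix $\rho$, and consider only friction terms with $\|D\|\le1$ on $Y$. While $y\in Y$, the kinetic energy $E$ satisfies $\dot E\le C(1+E)$ for a constant $C$, so solutions do not blow up there.

We claim that, for some $R$, no trajectory with $\|\mu(0)\|>R$ keeps $y\in Y$ on $[0,1]$. Otherwise, take such trajectories with $s_j=\|\mu_j(0)\|\to\infty$. The rescaled curves
$$\tilde y_j(t)=y_j(t/s_j),\qquad\tilde\mu_j(t)=\mu_j(t/s_j)/s_j$$
satisfy Hamilton's equations for the kinetic energy on $[0,s_j]$, up to an error $O((1+\|\tilde\mu_j\|)/s_j)$. Their kinetic energies are uniformly bounded on bounded intervals by Gronwall's inequality. A subsequence therefore converges locally uniformly to a geodesic with $\|\tilde\mu(0)\|=1$ that stays in $Y$ forever. This contradicts the assumption.

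Any run can be continued by braking. So if a filter guarantees $x_0$, all its runs from $x_0$ stay in $K=Y\times\{\|\mu\|\le R\}$. Take $w=B^\top\mu/\Lambda$ with $\Lambda>\max_K\|B^\top\mu\|$. Then
$$\operatorname{div}(gw)=\operatorname{tr}(BB^\top)/\Lambda>0\quad\text{on }K.$$
For $\rho>0$ and small $\delta$, this gives $\lambda>0$. Both statements now follow from Thm. 4. $\blacksquare$

**Remark 1.** The proof of Thm. 4 works for any smooth row vector $c$ satisfying (10). Cor. 2 therefore also covers several obstacles whose HOCBFs are enforced on pairwise disjoint compact sets of configurations: take a smooth $c(y)$ that equals the relevant normal on each set. It does not cover different normals enforced at the same state.

### E. Sampling Alone Destroys the Guarantee

We now consider the implementation used in [1], in which the solution of each QP is held over one time step. The next result needs neither a disturbance nor a margin. The sampled braking map preserves volume wherever it is smooth, so a different argument is required.

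**Theorem 5.** *Consider $y^{(m)}=u$ in $\mathbb R^k$, with $m\ge2$ even and state $x=(y,\dot y,\dots,y^{(m-1)})$. Let $b=b(y)$ be strictly concave, with $Y=\{y:b(y)\ge0\}$ compact. Let $\rho=0$ and $T=\infty$. For every box $U$ and every $\Delta t>0$, the states guaranteed by sampled parallel filters form a null set.*

**Proof:** Holding $u$ for one step gives the map $F_u(x)=Ax+Bu$. Here $A$ is the time-$\Delta t$ flow of the free chain, so $\det A=1$. Also $c=\nabla b(y)^\top$.

During one step, $y(t)$ is a polynomial of degree at most $m$. If it stays in $Y$, its coefficients are bounded. So there is $R$ such that every safe step starts in
$$K=\{x:y\in Y,\ \|x\|\le R\}.$$
For each vertex $u$ of $U$, let $K_u=\{x\in K:u\in U^*(x)\}$. These sets are compact and cover $K$.

Let $\Omega$ be the set of $x_0$ that admit an infinite sequence of vertices $u_j$ with $x_j\in K_{u_j}$ and $x_{j+1}=F_{u_j}(x_j)$. A diagonal argument shows that $\Omega$ is compact. It contains $G_\infty(S)$, so by Thm. 2 it suffices to prove $\operatorname{vol}\Omega=0$.

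*Step 1: The images $F_u(K_u)$ are separated.* Since $m$ is even, the position component of $A^{-1}F_u(x)$ is
$$y+u\int_0^{\Delta t}\frac{(-s)^{m-1}}{(m-1)!}\,ds=y-\frac{\Delta t^m}{m!}\,u.$$
Suppose $F_u(x)=F_{u'}(x')$ with $x\in K_u$ and $x'\in K_{u'}$. Then $y-y'=\frac{\Delta t^m}{m!}(u-u')$. The definition of $U^*$ gives
$$\nabla b(y)^\top(u-u')\ge0\ge\nabla b(y')^\top(u-u').$$
Hence $(\nabla b(y)-\nabla b(y'))^\top(y-y')\ge0$. Strict concavity forces $y=y'$, and so $u=u'$. The finitely many compact sets $F_u(K_u)$ are therefore disjoint, and their mutual distances are at least some $\delta>0$.

*Step 2: The pieces of $\Omega$ are rearranged to fill $\Omega$.* Let $\Omega_u=\{x\in K_u:F_u(x)\in\Omega\}$, so that $\Omega=\bigcup_u\Omega_u$. The sets $F_u(\Omega_u)$ are disjoint subsets of $\Omega$, and each $F_u$ preserves volume. Thus
$$\operatorname{vol}\Omega\ge\sum_u\operatorname{vol}F_u(\Omega_u)=\sum_u\operatorname{vol}\Omega_u\ge\operatorname{vol}\Omega.$$
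Equality holds throughout. So the sets $F_u(\Omega_u)$ cover $\Omega$ up to a null set, and the sets $\Omega_u$ overlap only in null sets.

*Step 3: $\Omega$ is invariant under a translation.* Define
$$N(\xi)=\operatorname{vol}\big(\Omega\cap(\Omega-\xi)\big).$$
This function is continuous, because translation is continuous in $L^1$. If $\|\xi\|<\delta$, two points that differ by $\xi$ cannot lie in different sets $F_u(\Omega_u)$. Step 2 then gives
$$\begin{aligned}N(\xi)&=\sum_u\operatorname{vol}\big(F_u(\Omega_u)\cap(F_u(\Omega_u)-\xi)\big)\\&=\sum_u\operatorname{vol}\big(\Omega_u\cap(\Omega_u-A^{-1}\xi)\big)\le N(A^{-1}\xi).\end{aligned}\tag{15}$$

Fix $e\in\mathbb R^k$ with $0<\|e\|<\delta/2$. For an integer $J$, let $\xi_J$ have velocity component $-e/(J\Delta t)$ and all other components zero. Then
$$A^{-j}\xi_J=\Big(\frac jJ\,e,\ -\frac e{J\Delta t},\ 0,\dots,0\Big).$$
For large $J$, this vector has norm less than $\delta$ for all $0\le j\le J$. Applying (15) $J$ times gives $N(\xi_J)\le N(A^{-J}\xi_J)$. Letting $J\to\infty$, we obtain
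$$\operatorname{vol}\Omega=N(0)\le N\big((e,0,\dots,0)\big).$$
So $\Omega$ agrees, up to a null set, with its translate by $(e,0,\dots,0)$. The same then holds for every integer multiple of this vector. Since $\Omega$ is bounded, it is null. $\blacksquare$

**Remark 2.** One cost defeats all sampled parallel filters at once in Thm. 5. It is $\|u-u_{\rm ref}(x)\|^2$, where $u_{\rm ref}(x)$ is a vertex of $U$ in $U^*(x)$. Every feasible QP returns $u_{\rm ref}$, so from almost every initial state either a QP becomes infeasible or safety is lost in finite time. A related link between injectivity and escape is known for piecewise rotations [17].

## V. CASE STUDIES

### A. Adaptive Cruise Control

In the ACC model of [1], let $z$ be the gap, $s=v-v_p$ the closing speed, and $M$ the mass:
$$\dot z=-s,\qquad M\dot s=u-F_r,\qquad u_{\min}=-Ma,\qquad b=z-l_0.$$
Take $\alpha_i(\psi)=p_i\psi$, and first let the resistance $F_r$ be zero. The impulse response is $-t/M$, so parallel filters are lossless by Cor. 1.

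For fixed gains, $b_F=a-(p_1+p_2)s+p_1p_2b$. Put $s^*=a(p_1+p_2)/(p_1p_2)$. Along the braking trajectory,
$$b_F(x(t))=b_F(x(0))+p_1p_2\big[(s^*-s(0))t+at^2/2\big].$$
Minimize over $t\ge0$ and apply Thms. 1 and 2. Among states with $b,\psi_1\ge0$, a parallel filter that includes (3) can give a guarantee on the infinite horizon exactly when
$$\varphi^*:=b_F-\frac{p_1p_2}{2a}\max\{s-s^*,0\}^2\ge0.\tag{16}$$

The function $\varphi^*$ is continuously differentiable, is strictly decreasing in $s$, and does not decrease under braking. Its CBF constraint is therefore parallel to (3), and $u_{\min}$ satisfies both wherever (16) holds. This remains true for $F_r\ge0$, so (16) is still sufficient with resistance.

The sufficient condition of [1] is the speed limit $s\le s^*$. Condition (16) also admits any higher speed, provided that
$$z-l_0\ge\frac{s^2}{2a}+\frac a2\Big(\frac1{p_1^2}+\frac1{p_2^2}\Big).$$
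With the data of [1] ($a=3.924$ m/s², $v_p=13.89$ m/s, $l_0=10$ m, $p_1=1$, $p_2=2$), the speed limit is about $19.8$ m/s. Condition (16) allows the desired speed of $24$ m/s whenever $z\ge25.5$ m.

### B. A Point Mass with Friction

The next result shows that Thm. 4 gives the correct order of the disturbance that tuning can tolerate.

**Proposition 1.** *In the example of Sec. IV-A, let $\dot v=-\nu v+u+d$ with $0<\nu<\sqrt{a/(16kL)}$. Let $\rho^*$ be the supremum of the $\rho$ for which parallel filters guarantee a set of positive volume, in continuous time with $T=\infty$. Then*
$$\frac{\nu\sqrt{aL}}{5k^{1/4}}\le\rho^*\le4\nu\sqrt{kaL}.$$

**Proof:** Let $4\nu\sqrt{kaL}<\rho\le a$. On a trajectory that is safe forever, $v_i(t)\ge v_i(0)-2\nu L-2at$, while $y_i$ changes by at most $2L$. This and the symmetric estimate give
$$|v_i|\le2\nu L+\sqrt{8aL}<3.5\sqrt{aL}.$$
Apply Thm. 4 on the compact set of safe states satisfying $|v_i|\le3.5\sqrt{aL}$ for all $i$, with $w=v/(4\sqrt{kaL})$. Then $\lambda=k\big(\rho/(4\sqrt{kaL})-\nu\big)>0$. The guaranteed set shrinks as $\rho$ grows, so the upper bound follows.

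For the lower bound, let $\ell=L/\sqrt k$ and
$$E_i=\tfrac12(v_i+\nu y_i/2)^2+\nu^2y_i^2/8+a|y_i|.$$
Along braking trajectories, $u_iy_i=-a|y_i|$ and $a\frac{d}{dt}|y_i|=-u_iv_i$ almost everywhere. Hence
$$\dot E_i=-\tfrac\nu2(v_i^2+a|y_i|)+(v_i+\nu y_i/2)d_i.$$
Where $E_i\le2a\ell$, we have $\nu^2|y_i|\le a/8$, and so $E_i\le\frac32(v_i^2+a|y_i|)$. Therefore $\dot E_i\le-\nu E_i/3+\rho\sqrt{2E_i}$. If $\rho\le\nu\sqrt{a\ell}/5$, this is negative for $a\ell\le E_i\le2a\ell$. So the set $\{E_i\le a\ell\text{ for all }i\}$ is invariant under braking. It is safe and has positive volume, and Thm. 2 applies. $\blacksquare$

### C. One Non-Parallel Constraint

A limit on the full speed has normal $-v$ and can supply the missing damping. Pairing position and velocity barriers is a known device [18]. We include the following version to show that the obstruction for a point mass comes from parallelism.

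**Proposition 2.** *Let $\dot y=v$ and $\dot v=u+d$, where $U$ contains the ball of radius $a$ about $0$ and $\rho<a/4$. Let $Y=\{y:b(y)\ge0\}$ be compact, with $\nabla b\ne0$ where $b=0$. For $p>0$, put $V=a/(4p)$ and $\varphi=V^2-\|v\|^2$. For every sufficiently large $p$ there is $\epsilon>0$ such that, for all sufficiently small $\Delta t$, the sampled QPs with constraints (2) and*
$$\nabla b^\top u+v^\top\nabla^2b\,v+2p\nabla b^\top v+p^2b-\rho\|\nabla b\|\ge\epsilon,\tag{17}$$
$$-2v^\top u+4p\varphi-2\rho\|v\|\ge\epsilon\tag{18}$$
*remain feasible and safe forever from every safe state at rest, whichever feasible controls are chosen.*

**Proof:** Let $\psi_1=\nabla b^\top v+pb$ and $\mathcal C=\{b\ge0,\ \psi_1\ge0,\ \varphi\ge0\}$. This compact set contains every safe state at rest. On $\mathcal C$, take
$$u=-2pv+\frac a4\frac{\nabla b}{\|\nabla b\|},$$
omitting the last term where $\nabla b=0$. Then $\|u\|\le3a/4$.

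The left side of (17) is at least
$$(a/4-\rho)\|\nabla b\|+p^2b-V^2\max_Y\|\nabla^2b\|.$$
For $p\ge1$, the sum of the first two terms has a positive lower bound on $Y$ independent of $p$. The last term tends to zero as $p\to\infty$. The left side of (18) is at least $(a/2-2\rho)V>0$. So for large $p$, some $\epsilon>0$ makes the QP feasible throughout $\mathcal C$.

For small $\Delta t$, both left sides change by less than $\epsilon$ during any step that starts in $\mathcal C$. Hence $\dot\psi_1+p\psi_1\ge0$ and $\dot\varphi+4p\varphi\ge0$ throughout the step. Together with $\dot b+pb=\psi_1$, this keeps the state in $\mathcal C$. Induction on the steps completes the proof. $\blacksquare$

## VI. CONCLUSION & FUTURE WORK

For one safety constraint and box control bounds, parallel feasibility constraints and tuned class $\mathcal K$ functions can guarantee only the states that are safe under maximal braking, and a parallel constraint attains this bound. For ACC without resistance, nothing is lost. For the systems of Cor. 2 and Thm. 5, almost every state is lost once a small disturbance or sampling is present. A guarantee that is independent of the cost then requires a constraint with a different normal.

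Three questions remain open. We do not know whether Thm. 5 holds for odd $m\ge3$, or for nonconcave $b$ at small sampling periods. Its proof gives no useful bound on the time to failure. Finally, when several normals are enforced at once, the thresholds can select among different braking directions, and it remains to determine when this choice provides enough damping.
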